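# The Complexity of Globalized Adversarial Regret Optimization

Claude

*Autonomous unpublished manuscript*

### What It Costs to Compute Without Knowing the Radius

**Abstract.** Globalized Adversarial Regret Optimization (GARO), proposed by Kurtz and van Parys, seeks one decision that is close to the robust optimum at every radius of the uncertainty set. Its complexity was left open. We determine it, for absolute and relative regret, when the worst-case cost is convex in the decision and concave and Lipschitz in the radius.

With a fixed number $m$ of unknown radii, $\nu$-Hölder gradients and unrestricted dimension, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-m/2-2/(1+3\nu)})$ queries, each returning the cost and its gradient at all radii. This is $\varepsilon^{-m/2}$ times the complexity of one robust problem, and the lower bound covers randomized algorithms. The same tight bound holds for the weighted-sum frontier of $m+1$ convex objectives, so warm starts cannot improve its worst-case order.

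For linear programs with one radius and polyhedral uncertainty, time $\varepsilon^{-1/2}$ suffices up to factors polynomial in the input length and $\log(1/\varepsilon)$. The exponent is optimal under the strong exponential time hypothesis. No polynomial-time multiplicative approximation exists unless $\mathrm P=\mathrm{NP}$, even on instances where classical regret is easy. Finally, for linear programs whose uncertain blocks range independently over a fixed convex semialgebraic family, we prove a dichotomy: either finitely many radii always suffice, or GARO is coNP-hard on some interval of radii.

## 1 Introduction

Suppose that we must solve
$$\min_{x\in X} f(x,p^\star)$$
knowing only a prediction $p_0$ of $p^\star\in P$. Robust optimization surrounds the prediction by a set $P_\gamma$ of radius $\gamma$. The worst-case cost and the oracle cost are
$$v(x,\gamma):=\max_{p\in P_\gamma}f(x,p),\qquad v^\star(\gamma):=\min_{x\in X}v(x,\gamma).$$

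### 1.1 From One Radius to All Radii

Many predictions come without a usable error bound, which leaves no principled choice of $\gamma$. Kurtz and van Parys (2026) therefore compete with the oracle over a whole range $\Gamma$:
$$\alpha_{garo}:=\min_{x\in X}\alpha(x),\qquad \alpha(x):=\max_{\gamma\in\Gamma}\frac{v(x,\gamma)-v^\star(\gamma)}{\phi(\gamma)}.\tag{GARO}$$
The numerator is the adversarial regret $A(x,\gamma)$. The two principal rates are the *absolute* rate $\phi=1$ and the *relative* rate $\phi=v^\star$.

Whether GARO can replace robust optimization depends on how much more it costs to solve. Kurtz and van Parys show that two radii suffice when $v$ is affine in $\gamma$ and $\phi$ is concave. In general they use a grid of $O(1/\varepsilon)$ radii, and they leave the complexity of the problem open.

One might hope for little overhead. The radius is a scalar, neighboring robust problems are almost identical, and only one decision has to be returned. We show that this hope fails and find the exact order of the overhead.

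### 1.2 Literature Review

Chassein and Goerigk (2018a,b) study uncertainty sets of unknown size in combinatorial optimization. Globalized robust constraints are developed by Ben-Tal et al. (2017) and Long et al. (2023). For a given uncertainty set, Averbakh and Lebedev (2005) prove that min-max regret linear programming is NP-hard, and Poss et al. (2026) classify robust linear and integer programs.

A concave Lipschitz function of $m$ variables can be approximated with $O(\varepsilon^{-m/2})$ pieces (Dudley 1974, Bronshteyn and Ivanov 1975). Our Lemma 1 is a version of their construction. Giesen et al. (2012) and Mairal and Yu (2012) obtain solution paths with $O(\varepsilon^{-1/2})$ pieces.

Counting pieces does not determine the work, since computation may be shared between them. Such sharing is possible when minimizing a sum or a maximum of many functions (Woodworth and Srebro 2016, Carmon et al. 2021). To our knowledge, no earlier lower bound rules it out for GARO or for solution paths. Our proof uses the hard functions of Nemirovski and Yudin (1983), the local smoothing of Guzmán and Nemirovski (2015), and random rotations as in Woodworth and Srebro (2016). The new step is to hide many such functions in one problem so that each query advances at most one of them.

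For linear programs, $v^\star$ can have exponentially many pieces (Murty 1980). Pardalos and Vavasis (1991) and Matsui (1996) encode NP-hard problems along a single nonconvex direction. We need such an encoding at the optimal precision, and build it from the reflections of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

### 1.3 Contributions

Unless stated otherwise, the results hold for both principal rates.

- For convex–concave problems satisfying Assumptions 1 and 2, we determine the first-order complexity of GARO in unrestricted dimension (Theorem 1). With one radius it is $\Theta(\varepsilon^{-5/2})$ for nonsmooth and $\Theta(\varepsilon^{-1})$ for smooth costs. One robust problem takes $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-1/2})$ queries, respectively.
- Under the same assumptions we determine the complexity of weighted-sum Pareto frontiers, including regularization paths (Corollary 1).
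- For polyhedral problems with one radius we give an $\varepsilon^{-1/2}$ algorithm, a matching conditional lower bound, and multiplicative inapproximability (Theorem 2). We also give an exact polynomial algorithm that covers finite-support Wasserstein balls, and show that norm balls become hard with a quadratic rate (Propositions 2 and 3).
- For independent blocks from a fixed convex semialgebraic family, we prove a converse to the two-radius reformulation of Kurtz and van Parys (Theorem 3).

## 2 Convex Adversarial Regret

We allow a fixed number $m\ge1$ of radii, so that
$$P_\gamma=\{p\in P: d_i(p_0,p)\le\gamma_i,\ i=1,\dots,m\}.$$
The original setting is $m=1$. Unmarked norms are Euclidean, and constants in asymptotic notation may depend on $m$. A decision $x\in X$ is *$\varepsilon$-optimal* if $\alpha(x)\le\alpha_{garo}+\varepsilon$.

**Assumption 1.** The set $X$ is convex and compact, and $\Gamma\subset\mathbb R^m_+$ is an axis-parallel cube of side one. On $X\times\Gamma$ the function $v$ is continuous and at least one. It is convex in $x$, and concave, nondecreasing and 1-Lipschitz in $\gamma$.

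Convexity and concavity hold whenever $f$ is convex–concave and $P$ and the functions $d_i(p_0,\cdot)$ are convex. The numerical bounds fix the scale on which accuracy is measured.

Conversely, every such $v$ with $\Gamma=[0,1]^m$ is the worst-case cost of a convex–concave problem. Take $P=\Gamma$, $p_0=0$, $d_i(p_0,p)=|p_i|$ and $f=v$. We may therefore specify instances through $v$ alone.

## 3 Solution Methods

In place of robust problems on a grid of radii, we solve problems in which the adversary chooses the radius and pays a quadratic penalty:
$$W(g):=\min_{x\in X}\max_{\gamma\in\Gamma}\Big[v(x,\gamma)-\tfrac12\|\gamma-g\|^2\Big]=\max_{\gamma\in\Gamma}\Big[v^\star(\gamma)-\tfrac12\|\gamma-g\|^2\Big].\tag{1}$$
The equality is the minimax theorem. Let $G$ be a $\sqrt{2\varepsilon}$-net of the points within distance one of $\Gamma$, with $|G|=O(\varepsilon^{-m/2})$.

**Lemma 1.** *Under Assumption 1, every $\gamma\in\Gamma$ satisfies*
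$$v^\star(\gamma)\le\min_{g\in G}\Big[W(g)+\tfrac12\|\gamma-g\|^2\Big]\le v^\star(\gamma)+\varepsilon.$$

*Proof.* The first inequality follows from (1). The function $v^\star$ is concave and 1-Lipschitz, so it has a supergradient $s$ at $\gamma$ with $\|s\|\le1$. Choose $g\in G$ within $\sqrt{2\varepsilon}$ of $\gamma-s$. Whenever $\gamma+e\in\Gamma$,
$$v^\star(\gamma+e)-\tfrac12\|\gamma+e-g\|^2\le v^\star(\gamma)-\tfrac12\|\gamma-g\|^2+(s-\gamma+g)^\top e-\tfrac12\|e\|^2.$$
The last two terms sum to at most $\frac12\|s-\gamma+g\|^2\le\varepsilon$. Maximize over $e$. ∎

**Algorithm 1.**

1. For each $g\in G$, compute $\tilde W(g)\in[W(g),W(g)+\varepsilon]$.
2. Set $h(\gamma):=\min_{g\in G}[\tilde W(g)+\frac12\|\gamma-g\|^2]$.
3. Return an $\varepsilon$-minimizer over $X$ of $\tilde\alpha(x):=\max_\gamma[v(x,\gamma)-h(\gamma)]$ for the absolute rate, or of $\tilde\alpha(x):=\max_\gamma v(x,\gamma)/h(\gamma)-1$ for the relative rate.

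**Proposition 1.** *Under Assumption 1, Algorithm 1 returns an $O(\varepsilon)$-optimal decision.*

*Proof.* Lemma 1 gives $v^\star\le h\le v^\star+2\varepsilon$. For the absolute rate, $\tilde\alpha\le\alpha\le\tilde\alpha+2\varepsilon$. For the relative rate, $v^\star\ge1$ gives
$$1+\tilde\alpha\le1+\alpha\le(1+2\varepsilon)(1+\tilde\alpha).$$
A robust solution at the smallest corner of $\Gamma$ shows that $\alpha_{garo}\le\sqrt m$, and the claim follows. ∎

The problems in Step 1 are solved independently of each other. The next two sections show that this loses nothing in the worst case.

## 4 First-Order Complexity

**Assumption 2.** The set $X$ has diameter at most one. For a given $\nu\in[0,1]$, each $v(\cdot,\gamma)$ has subgradients $\nabla v(x,\gamma)$ satisfying
$$\|\nabla v(x,\gamma)-\nabla v(x',\gamma)\|\le\|x-x'\|^\nu\qquad\forall x\ne x'\in X.$$

The case $\nu=0$ is nonsmooth and $\nu=1$ is smooth. An algorithm knows $X$ and $\Gamma$. A *query* at $x\in X$ returns the entire functions $v(x,\cdot)$ and $\nabla v(x,\cdot)$. Only queries are counted, and the dimension of $X$ is unrestricted. One robust problem then takes $\Theta(\varepsilon^{-2/(1+3\nu)})$ queries (Nemirovski and Yudin 1983, Guzmán and Nemirovski 2015).

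> **Example 1.** In robust regression, the worst-case cost has the form $a(x)+\gamma b(x)$, with a loss $a$ and a regularizer $b$. A query is an ordinary evaluation of $a$, $b$ and their subgradients.

**Theorem 1.** *Fix $m\ge1$, $\nu\in[0,1]$ and either principal rate. Over instances satisfying Assumptions 1 and 2, the number of queries needed to find an $\varepsilon$-optimal decision is*
$$\Theta\big(\varepsilon^{-\frac m2-\frac2{1+3\nu}}\big)\qquad\text{as }\varepsilon\to0.$$
*The upper bound is deterministic. The lower bound holds for randomized algorithms with success probability $2/3$, on instances of dimension polynomial in $1/\varepsilon$.*

*Proof.* Algorithm 1 solves $|G|+1$ minimization problems. By Lemma 3 in Appendix A, each takes $O(\varepsilon^{-2/(1+3\nu)})$ queries. In Step 1 we let $\tilde W(g)$ be the objective value in (1) of the computed minimizer $x_g$. This proves the upper bound.

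For the lower bound we create $K$ dips in the oracle cost, one of which is deeper than the others. A good decision must lean toward the deep dip, but checking the depth of any one dip takes $M$ queries. We begin with the absolute rate and normalize at the end.

**Step 1 (The instance).** For a large integer $M$, put
$$\kappa=\frac2{\sqrt M},\qquad\delta=\frac\kappa{256M},\qquad\rho=\frac\delta{16},\qquad\Delta=\rho^\nu\kappa=\Theta\big(M^{-(1+3\nu)/2}\big).$$
We take $M$ large enough that $\kappa\le1$ and $\Delta\le1/260$.

Let $\Gamma=[0,1]^m$ and $\sigma(\gamma)=2\gamma_1-1$. Choose $K=\Theta(\Delta^{-m/2})$ points $g_1,\dots,g_K\in\Gamma$ at mutual distance at least $2\sqrt\Delta$. Half of them have $\sigma(g_j)\ge1/2$ and the other half have $\sigma(g_j)\le-1/2$.

Draw a uniformly random orthonormal family $e_{j,l}\in\mathbb R^N$, with $1\le j\le K$ and $1\le l\le16M$. Independently draw a uniform *special* index $j^\circ$. Set $M_{j^\circ}=M$, and $M_j=16M$ for every other, *ordinary*, index. For $(\lambda,u)\in\mathbb R^K\times\mathbb R^N$, define
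$$\Psi(\lambda,u)=\max\Big\{0,\ \max_j\max_{l\le M_j}\big[\kappa(\lambda_j-\tfrac12)-l\delta-e_{j,l}^\top u\big]\Big\}.$$
We call the bracketed function piece $(j,l)$. All pieces are 2-Lipschitz. Smooth $\Psi$ by setting
$$\psi(y)=\rho^\nu\min_{y'}\Big[\Psi(y')+\frac{\|y-y'\|^2}{2\rho}\Big].$$
The standard properties of the Moreau envelope give:

- The function $\psi$ is convex and nonnegative, and $\rho^\nu(\Psi-2\rho)\le\psi\le\rho^\nu\Psi$.
- Its gradient satisfies $\|\nabla\psi(y)-\nabla\psi(y')\|\le\rho^\nu\min\{4,\|y-y'\|/\rho\}\le4\|y-y'\|^\nu$.
- The inner minimizer lies within $2\rho$ of $y$. Hence $\psi(y)$ and $\nabla\psi(y)$ depend only on $\Psi$ in that ball.

The decisions are $x=(\lambda,u,z)$ with $\lambda\ge0$, $\sum_j\lambda_j\le1$, $\|u\|\le1$ and $|z|\le1$. Their worst-case cost is
$$v(x,\gamma)=-\|\gamma\|^2+\sum_j\lambda_j\big(\|\gamma-g_j\|^2-\Delta\big)+\psi(\lambda,u)+\frac\Delta8z\sigma(\gamma).\tag{2}$$
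It is convex in $x$, and it is concave in $\gamma$ because $\sum_j\lambda_j\le1$. Only $\psi$ is unknown to the algorithm.

**Step 2 (The depths of the dips).** Let $j$ be ordinary. Since $\|u\|\le1$, some $l\le16M$ has $e_{j,l}^\top u\le1/(4\sqrt M)=\kappa/8$. Using $l\delta\le\kappa/16$ and $2\rho\le\kappa/16$, we obtain
$$\psi(\lambda,u)\ge\Delta(\lambda_j-\tfrac34).\tag{3}$$
In contrast, $\psi=0$ when $\lambda_{j^\circ}=1$ and $u=M^{-1/2}\sum_{l\le M}e_{j^\circ,l}$. Also $\psi(0,0)=0$.

Define
$$D(\gamma):=\max_{\lambda,u}\Big[\sum_j\lambda_j\big(\Delta-\|\gamma-g_j\|^2\big)-\psi(\lambda,u)\Big].$$
The open balls of radius $\sqrt\Delta$ around the $g_j$ are disjoint, so at most one summand is positive. It follows that
$$0\le D\le\Delta,\qquad D(g_{j^\circ})=\Delta,\qquad D(\gamma)\le\tfrac34\Delta\ \text{ if }\|\gamma-g_{j^\circ}\|\ge\sqrt\Delta.\tag{4}$$

**Step 3 (A good decision reveals the side of the special dip).** The adversarial regret is
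$$A(x,\gamma)=\sum_j\lambda_j\big(\|\gamma-g_j\|^2-\Delta\big)+\psi(\lambda,u)+D(\gamma)+\frac\Delta8\big(|\sigma(\gamma)|+z\sigma(\gamma)\big).$$
Suppose $\sigma(g_{j^\circ})\ge1/2$, the other case being symmetric.

For the decision $(0,0,-1)$, the last term vanishes on the special ball and is at most $\Delta/4$ elsewhere. Hence (4) gives $\alpha_{garo}\le\Delta$.

Now take any decision with $z\ge0$, and put $\mu=\sum_j\lambda_j$. If $\mu\le1/32$, then
$$A(x,g_{j^\circ})\ge-\mu\Delta+\Delta+\frac\Delta{16}\ge\frac{33}{32}\Delta.$$
If $\mu>1/32$, averaging over two opposite corners of $\Gamma$ gives $\alpha(x)\ge\mu(\frac14-\Delta)\ge2\Delta$. We conclude that
$$\alpha_{garo}\le\Delta,\qquad\text{and}\qquad\alpha(x)<\tfrac{33}{32}\Delta\ \Longrightarrow\ z\,\sigma(g_{j^\circ})<0.\tag{5}$$

**Step 4 (The side stays hidden).** Consider an algorithm making at most $T\le MK/10$ queries, and fix its random seed. Let $r_j$ count its queries so far with $\lambda_j>1/2$. Each query increases at most one counter.

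Define an *ideal run* as follows. At each query, first update the counters. Then answer as if $\Psi$ consisted only of the zero piece and the *revealed* pieces, those with $l\le\min\{r_j,16M\}$. This run does not depend on $j^\circ$.

Given the history of the ideal run, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. For the next query $u$, Chebyshev's inequality gives
$$\operatorname{Prob}\big[|e_{j,l}^\top u|>\delta/4\big]\le\frac{16}{\delta^2(N-16MK)}.$$
Let $E$ be the event that $|e_{j,l}^\top u|\le\delta/4$ for every query and every vector not revealed before that query. By a union bound, $E$ has probability at least $0.99$ for some $N$ polynomial in $MK$.

On $E$, consider a query and a piece $(j,l)$ that is still unrevealed after the counters are updated.

- If $\lambda_j\le1/2$, the piece lies at least $\delta/2$ below zero.
- If $\lambda_j>1/2$, it lies at least $\delta/2$ below the newly revealed piece $(j,r_j)$.

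Differences of pieces are 4-Lipschitz and $\delta/2=8\rho$. The unrevealed pieces therefore do not affect the maximum within distance $2\rho$ of the query.

If also $r_{j^\circ}\le M$ at the end of the ideal run, every revealed piece belongs to the true $\Psi$. By induction, the actual run then coincides with the ideal run.

At most $T/M\le K/10$ counters reach $M$. Since the ideal run is independent of $j^\circ$, the special counter is among them with probability at most $0.1$. For the same reason, the ideal output has $z\sigma(g_{j^\circ})<0$ with probability at most $1/2$. The actual output thus satisfies the conclusion of (5) with probability at most $0.61$. Averaging over the seed, the algorithm has success probability below $2/3$ on some fixed instance.

**Step 5 (Normalization and the relative rate).** Add $3\sum_i\gamma_i$ and a constant to (2), making it nondecreasing and nonnegative. This changes no regret. Shrink $X$ by a factor of four and divide $v$ by $64\sqrt m$. Then (5) holds with $\Delta'=\Delta/(64\sqrt m)$, and $0\le v^\star\le B$ for a constant $B\ge1$ depending only on $m$.

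Finally add $100B$ to the cost. Assumptions 1 and 2 now hold, and $v^\star\in[100B,101B]$. An $\varepsilon$-optimal decision for either rate has absolute regret at most $1.01\Delta'+101B\varepsilon$. This is below $\frac{33}{32}\Delta'$ once $\Delta'\ge C\varepsilon$, for a constant $C$ depending only on $m$. Choosing $M$ as large as this permits gives
$$MK=\Theta\big(\varepsilon^{-2/(1+3\nu)-m/2}\big).\qquad∎$$

The construction also settles the cost of computing all robust solutions when the worst-case cost is affine in the radii.

**Corollary 1.** *Let $v(x,\gamma)=a(x)+\gamma^\top b(x)$ satisfy Assumptions 1 and 2 with $\Gamma=[0,1]^m$. Each of the following tasks has query complexity $\Theta(\varepsilon^{-m/2-2/(1+3\nu)})$, in the sense of Theorem 1:*

1. *Estimate $v^\star$ uniformly within $\varepsilon$.*
2. *Return a map $x(\cdot)$ with $v(x(\gamma),\gamma)\le v^\star(\gamma)+\varepsilon$ for all $\gamma\in\Gamma$.*

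*Proof.* The decisions $x_g$ computed in Algorithm 1 satisfy $v^\star\le\min_g v(x_g,\cdot)\le h\le v^\star+2\varepsilon$. This gives both upper bounds.

For the lower bounds, restrict (2) to $\sum_j\lambda_j=1$ and $z=0$. The cost becomes affine in $\gamma$. We still have $D(g_{j^\circ})=\Delta$, and $D(g_j)\le\frac34\Delta$ for ordinary $j$. An estimate of $v^\star$ within $\Delta/10$ therefore identifies $j^\circ$, which Step 4 excludes.

For the second task, extend $E$ to require small inner products between the $K$ outputs $x(g_j)$ of the ideal run and all vectors left unrevealed. On $E$, if $r_{j^\circ}<M$, piece $(j^\circ,M)$ shows that (3) holds for $j^\circ$ at $x(g_{j^\circ})$. That decision is then at least $\Delta/4$ from optimal. Normalize as in Step 5. ∎

In these hard instances $b$ is even linear. Thus no warm start, homotopy or joint treatment of the radii improves on the order achieved by independent solves.

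## 5 Linear Formulations

We now take $m=1$ and give the algorithm the whole problem. A *polyhedral instance* has $f(x,p)=x^\top p$, rational polytopes $X$ and $P$, and a distance given by a polyhedral norm. The polytopes and the unit ball are described by inequalities. We write $S$ for the input length.

The strong exponential time hypothesis (SETH) states that for every $c>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-c)n})$ (Impagliazzo and Paturi 2001).

**Theorem 2.** *For polyhedral instances satisfying Assumption 1, and either principal rate:*

1. *An $\varepsilon$-optimal decision can be found in time $\varepsilon^{-1/2}\operatorname{poly}(S,\log(1/\varepsilon))$.*
2. *Under SETH, it cannot be found in time $\varepsilon^{-1/2+c}\operatorname{poly}(S,\log(1/\varepsilon))$ for any $c>0$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds $x$ with $\alpha(x)\le C\alpha_{garo}$ for any finite factor $C$, even one depending on the instance.*

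*Statements 2 and 3 hold when $X$ is a line segment and the norm is $\ell_\infty$.*

When $X$ is a segment, the best decision in hindsight is one of two endpoints. Classical min-max regret is then a linear program of polynomial size, by duality. Adversarial regret can therefore be harder than the classical regret it replaces.

### 5.1 Hiding a Formula Near a Parabola

Let $F$ be a formula in conjunctive normal form on $n$ variables. We assume that no clause is empty or repeats a variable.

**Lemma 2.** *One can construct in polynomial time a nonempty rational polytope with an affine image $Z_F\subset\mathbb R^2$ such that:*

1. *Every $(t,s)\in Z_F$ has $|t|\le1-2^{-n}$ and $t^2\le s\le1$.*
2. *If $F$ is satisfiable, some point has $s=t^2$. Otherwise every point has $s\ge t^2+4^{-n}$.*
3. *If $F$ has no clauses, $Z_F$ contains $(t,t^2)$ for every odd multiple $t$ of $2^{-n}$ in $(-1,1)$.*

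*Proof.* Take variables $u_0,\dots,u_n$ with $u_n=0$. For $k=1,\dots,n$, require
$$a_k:=u_k+2^{n-k}+u_{k-1}\ge0,\qquad b_k:=u_k+2^{n-k}-u_{k-1}\ge0.$$
For each clause, require that the $a_k$ of its positive literals and the $b_k$ of its negative literals sum to at least one. The point $u=0$ is feasible.

Backward induction gives $|u_k|\le2^{n-k}-1$, and hence $a_k+b_k\ge2$. Define
$$t=2^{-n}u_0,\qquad s=4^{-n}\sum_{k=1}^n\big(2^{n-k+1}u_k+4^{n-k}\big)\le1.$$
Since $a_kb_k=(u_k+2^{n-k})^2-u_{k-1}^2$, telescoping yields
$$s-t^2=4^{-n}\sum_{k=1}^n a_kb_k.\tag{6}$$
This proves the first claim.

Given an assignment, set $u_{k-1}=\pm(u_k+2^{n-k})$, with the plus sign when variable $k$ is true. The term of each true literal is at least two and that of each false literal is zero. A satisfying assignment thus gives a feasible point with $s=t^2$. As the signs vary, $u_0$ runs through all odd integers in $(-2^n,2^n)$, which proves the third claim.

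Conversely, round a feasible point by declaring variable $k$ true when $a_k\ge b_k$. If $F$ is unsatisfiable, some clause is violated, and its constraint gives $\sum_k\min\{a_k,b_k\}\ge1$. As $\max\{a_k,b_k\}\ge1$, identity (6) gives $s-t^2\ge4^{-n}$. ∎

Below we use that the convex hull of a union of polytopes has a linear description of polynomial size with auxiliary variables (Balas 1998).

*Proof of Theorem 2.* **Upper bound.** We run Algorithm 1. By the minimax theorem,
$$W(g)=\max_{\gamma\in\Gamma,\,p\in P_\gamma}\Big[\min_{x\in X}x^\top p-\tfrac12(\gamma-g)^2\Big].$$
Dualizing the inner minimum gives a convex quadratic program, solvable in polynomial time (Kozlov et al. 1980).

For fixed $\beta\ge0$, the value and a subgradient of the convex function $x\mapsto\max_\gamma[v(x,\gamma)-\beta h(\gamma)]$ are obtained from $|G|$ convex quadratic programs. The ellipsoid method minimizes it within $\varepsilon$ using $\operatorname{poly}(S,\log(1/\varepsilon))$ evaluations (Grötschel et al. 1988). The absolute rate needs only $\beta=1$. For the relative rate we bisect over $\beta\in[0,2]$, using $h\ge1$. As $|G|=O(\varepsilon^{-1/2})$, statement 1 follows.

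**The hard instance.** Take two formulas $F_0,F_1$ on $n$ variables and put $\Delta=4^{-n}/2$. Let $Z$ be the convex hull of $(-3,9)$ and the set of Lemma 2 for the formula with $n+1$ variables and no clauses. Then $s\ge t^2$ on $Z$. Interpolating between the points of Lemma 2(3) shows that, for every $|t|\le1-2^{-n}$, some $(t,s)\in Z$ has $s\le t^2+\Delta/2$.

For $i=0,1$, put
$$Z_i=\operatorname{conv}\big(Z\cup(Z_{F_i}-(0,\Delta))\big).$$
Give each point $(t,s)\in Z_i$ the coordinates
$$r=\frac{t+3}2\in[0,2],\qquad c=1+\frac{15+2t-s}{32}\in[1,2].$$
Let $q_i(\gamma)$ be the largest $c$ on $Z_i$ subject to $r\le\gamma$, and define $q$ in the same way from $Z$. These functions are concave and nondecreasing on $[0,2]$, with values in $[1,2]$. They are therefore 1-Lipschitz on $\Gamma=[1,2]$.

Let $P$ be the product of the linear descriptions of $Z_0$ and $Z_1$ in these coordinates, with all auxiliary variables scaled into $[-\frac12,\frac12]$. Let $p_0\in P$ have $(r,c)=(0,1)$ in both factors. For $\gamma\in\Gamma$, the condition $\|p-p_0\|_\infty\le\gamma$ says exactly that both $r$-coordinates are at most $\gamma$.

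A decision $z\in[0,1]$ puts weights $1-z$ and $z$ on the two $c$-coordinates. Thus
$$v(z,\gamma)=(1-z)q_0(\gamma)+zq_1(\gamma),$$
and Assumption 1 holds.

**The gap.** Always $q_i\ge q$. If $F_i$ is unsatisfiable, its shifted points have $s\ge t^2+\Delta$. Each is dominated by a point of $Z$ with the same $t$, so $q_i=q$.

If $F_i$ is satisfiable, $Z_i$ contains a point $(t,t^2-\Delta)$ with $|t|<1$. Since $2t-t^2$ is increasing for $t\le1$, we get $q_i-q\ge\Delta/32$ at $\gamma=(t+3)/2$.

Suppose exactly one formula is satisfiable. Then $v^\star=q$ and $\alpha_{garo}=0$. As $\phi\le2$, any decision putting weight at least $1/2$ on the satisfiable formula has $\alpha\ge\Delta/128=4^{-n-4}$. Hence a $4^{-n-5}$-optimal decision identifies the satisfiable formula. So does any multiplicative approximation.

**Solving satisfiability.** We use self-reduction, as in Selman (1979). Given $F$, form $F_0$ and $F_1$ by adding the two unit clauses for its first variable. Solve the resulting instance and keep the formula that receives the smaller weight. If $F$ was satisfiable, so is the formula kept. Repeat for all $n$ variables and check the final assignment.

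This uses $n$ instances of polynomial size. An algorithm contradicting statement 3 would decide satisfiability in polynomial time. One contradicting statement 2, where we may assume $c<1/2$, would decide it in time $2^{(1-2c)n}\operatorname{poly}(|F|)$. ∎

### 5.2 Exact Solutions

The hard instances give a single decision a cost curve with exponentially many pieces. Without such curves, GARO is easy however complicated the oracle cost is.

**Proposition 2.** *Let $f(x,p)=x^\top p$, let $X$ be a rational polytope, and let the sets $P_\gamma$ be the nonempty slices of a rational polytope $\mathcal K$ in $(p,\gamma)$, possibly described with auxiliary variables. Suppose $v^\star>0$ and the breakpoints of $v(x,\cdot)$ can be listed in polynomial time for each rational $x\in X$. Then GARO with either principal rate is solvable exactly in polynomial time.*

*Proof.* For $\alpha\ge0$, the function $v^\star+\alpha\phi$ is concave. It therefore suffices to impose $x^\top p\le v^\star(\gamma)+\alpha\phi(\gamma)$ at the vertices of $\mathcal K$. The feasible pairs $(x,\alpha)$ form a polyhedron whose inequalities have polynomial encoding length.

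On each linear piece of $v(x,\cdot)$, the function $v(x,\cdot)-v^\star-\alpha\phi$ is convex. To separate, we need only check the breakpoints and the endpoints of $\Gamma$, using two linear programs for each. The equivalence of separation and optimization (Grötschel et al. 1988) completes the proof. ∎

> **Example 2.** Let $p$ be a distribution on $N$ scenarios, $x$ the vector of scenario costs, and $P_\gamma$ a Wasserstein ball with transport costs $c_{ij}$. By duality,
> $$v(x,\gamma)=\min_{\lambda\ge0}\Big[\lambda\gamma+\sum_i p_{0,i}\max_j(x_j-\lambda c_{ij})\Big].$$
> The minimum is attained at zero or at one of at most $N^2$ kinks, which do not depend on $\gamma$. Proposition 2 applies.

The choice of rate also matters. For polyhedral norm balls, Kurtz and van Parys (2026, Section 5.2) give an exact reformulation for general rates, with one constraint per piece of $v^\star$. The next result shows that this setting is nevertheless hard.

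**Proposition 3.** *Let $f(x,p)=x^\top p$, let $X$ be a rational polytope, and let $P_\gamma$ be an unconstrained $\ell_\infty$-ball. With $\Gamma=[0,6]$ and $\phi(\gamma)=(1+\gamma)^2$, deciding whether $\alpha_{garo}\le1$ is coNP-hard.*

*Proof.* Let the cost curves be the convex hull of the lines $0$, $\gamma-1$ and
$$-(1+\gamma)^2+(\gamma-5-t)^2+s-t^2-4^{-n},\qquad(t,s)\in Z_F.$$
The last expression is affine in $\gamma$, with coefficients affine in $(t,s)$.

To realize these curves, add a common line so that all intercepts and slopes are at least one. For $x\ge0$ we have $v(x,\gamma)=p_0^\top x+\gamma\sum_i x_i$. Store the intercept and the shifted auxiliary variables in nonnegative coordinates, scaled to sum to at most one. Let $p_0$ read off the intercept, and use one further coordinate to make $\sum_i x_i$ equal the slope. The common line changes no regret, so we disregard it.

If $F$ is unsatisfiable, all lines lie on or above $-(1+\gamma)^2$, and the zero line has $\alpha\le1$.

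If $F$ is satisfiable, take $(t,t^2)\in Z_F$. A line with $\alpha\le1$ must be nonpositive at $0$ and negative at $5+t$. It is then negative at $1$. But every generating line is nonnegative at $1$, so $\alpha_{garo}>1$. ∎

## 6 A Dichotomy for Uncertainty Sets

We finally fix the shape of the uncertainty and ask when GARO is hard for that shape. Let $I$ be a compact rational interval. Let $\mathcal K\subset\mathbb R^k\times I$ be compact, convex and semialgebraic over $\mathbb Q$, with nonempty nondecreasing slices $B_\gamma$. Write $H(y,\gamma)=\max_{p\in B_\gamma}y^\top p$.

An instance has a linear cost with one certain term and any number of uncertain blocks, each ranging independently over $B_\gamma$. Thus
$$v(x,\gamma)=x^0+\sum_i H(x^i,\gamma).$$
The input is a rational polytope $X$, possibly with auxiliary variables, on which these costs are positive.

We call the family *piecewise affine* if finitely many radii split $I$ into intervals $[a,b]$ on which
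$$B_\gamma=(1-\theta(\gamma))B_a+\theta(\gamma)B_b\qquad\text{for some }\theta(\gamma)\in[0,1].$$
The sum is a Minkowski sum, and $\theta$ need not be affine.

**Theorem 3.** *For either principal rate:*

1. *If the family is piecewise affine, GARO on any compact interval $\Gamma\subseteq I$ is equivalent to its restriction to the endpoints of $\Gamma$ and the splitting radii in $\Gamma$.*
2. *Otherwise, there is a fixed rational interval $\Gamma\subseteq I$ on which deciding whether $\alpha_{garo}=0$ is coNP-hard, already with two blocks.*

*Proof.* **Statement 1.** This is the argument of Kurtz and van Parys (2026, Proposition 1), applied piecewise. By nestedness we may take $\theta$ nondecreasing. For $\gamma$ between consecutive retained radii $a,b$, there is then a weight $\theta\in[0,1]$ such that
$$v(\cdot,\gamma)=(1-\theta)v(\cdot,a)+\theta v(\cdot,b).$$
Hence $v^\star(\gamma)\ge(1-\theta)v^\star(a)+\theta v^\star(b)$, and the constraints at $a$ and $b$ imply the one at $\gamma$.

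**Statement 2.** Lemma 4 in Appendix B gives rational $y_1,y_2,\gamma^\circ$ such that the functions $h_i=H(y_i,\cdot)$ are $C^3$ near $\gamma^\circ$ and satisfy $h_1''h_2'\ne h_2''h_1'$ there. Both first derivatives are positive, because a nondecreasing $C^2$ function has zero second derivative wherever its first der vanishes.

Use $r=h_2(\gamma)-h_2(\gamma^\circ)$ as a local coordinate. After exchanging the indices if necessary,
$$h_1(\gamma)=h_1(\gamma^\circ)+c_1r-c_2r^2+R(r),\qquad |R(r)|\le c_3|r|^3,$$
with positive constants $c_1,c_2,c_3$. Fix a rational interval $\Gamma$ around $\gamma^\circ$ on which this holds and $c_3|r|\le c_2/8$.

Given $F$, put $\Delta=4^{-n}/2$ and $w=c_4\Delta$. Choose the rational constant $c_4>0$ small enough that:

- $r(\Gamma)$ contains $[-4w,4w]$;
- $2c_2w\le c_1/2$;
- $|R(r)|\le c_2w^2\Delta/2$ whenever $|r|\le2w$.

For $(t,s)\in Z_F$, define
$$L_{t,s}(\gamma)=h_1(\gamma^\circ)+c_1r+c_2\big(w^2s-2wtr-w^2\Delta\big).$$
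Then
$$\frac{L_{t,s}-h_1}{c_2}=(r-wt)^2+w^2(s-t^2-\Delta)-\frac{R(r)}{c_2}.$$
For $|r|>2w$, the first and last terms together are at least $r^2/8$. Lemma 2 therefore gives three strict inequalities, each with margin at least $c_2w^2\Delta/2$:

- If $F$ is unsatisfiable, every $L_{t,s}$ exceeds $h_1$ throughout $\Gamma$.
- If $F$ is satisfiable, some $L_{t,s}$ is below $h_1$ at $r=wt$.
- In both cases, every $L_{t,s}$ exceeds $h_1$ at the right endpoint of $\Gamma$.

Write $L_{t,s}=a(t,s)+b(t)h_2$, where $a$ and $b$ are affine and $b\ge c_1/2$. Their coefficients are built from $w$, $\Delta$ and fixed real algebraic numbers. They can be rounded in polynomial time to $O(n)$ bits while preserving $b>0$ and the three inequalities.

Let $X$ be the convex hull of $(0,y_1,0)$ and the points $(a(t,s),0,b(t)y_2)$. A constant shift of the first coordinate makes all costs positive. By positive homogeneity of $H$, each cost curve is, up to this shift, a convex combination of $h_1$ and some $L_{t,s}$.

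If $F$ is unsatisfiable, the curve $h_1$ is optimal everywhere, so $\alpha_{garo}=0$. If $F$ is satisfiable, $h_1$ is the only optimal curve at the right endpoint but is not optimal at some other radius. No decision has zero regret, and compactness gives $\alpha_{garo}>0$. ∎

> **Example 3.** Unconstrained norm balls are piecewise affine with a single piece. A single support constraint can destroy this property. For $B_\gamma=\{p\in\mathbb R^2:\|p\|\le\gamma,\ p_1\le1\}$ and $I=[2,3]$,
> $$H((0,1),\gamma)=\gamma,\qquad H((1,1),\gamma)=1+\sqrt{\gamma^2-1}.$$
> These functions are not affinely related on any interval, so this family is on the hard side of Theorem 3.

## 7 Conclusion

For convex–concave problems in our query model, not knowing $m$ radii multiplies the complexity of robust optimization by $\Theta(\varepsilon^{-m/2})$. Independent penalized problems attain this order, and the same holds for computing an entire solution path. For polyhedral problems with one radius, the exponent $1/2$ remains optimal under SETH. For fixed convex semialgebraic blocks, exact hardness appears as soon as the family fails to be piecewise affine.

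Our first-order upper bound uses queries that return the cost at all radii, and it does not count the arithmetic between queries. The lower bound applies equally to queries at a single radius, but we have not proved a matching upper bound for those. Strongly convex costs and combinatorial feasible sets are not classified here.

## A Supporting Results on First-Order Methods

The following is the accelerated method of Tseng (2008), with Hölder continuity treated as in Devolder et al. (2014).

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $h$ and $\varphi\ge1$ be known continuous functions on $\Gamma$. With $T$ queries, one can minimize*
$$\Phi(x)=\max_{\gamma\in\Gamma}\frac{v(x,\gamma)-h(\gamma)}{\varphi(\gamma)}$$
*over $X$ within $5T^{-(1+3\nu)/2}$.*

*Proof.* A query at $y$ determines the convex model $\ell(\cdot;y)$ obtained by linearizing each $v(\cdot,\gamma)$ inside the maximum. Put $r=T^{-3/2}$ and $L=r^{\nu-1}$. Then
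$$0\le\Phi(x)-\ell(x;y)\le\|x-y\|^{1+\nu}\le L\|x-y\|^2+r^{1+\nu}.$$
Start from $x_0=z_0\in X$. With $\theta_k=2/(k+2)$, iterate
$$\begin{aligned}
y_k&=(1-\theta_k)x_k+\theta_kz_k,\\
z_{k+1}&=\arg\min_{z\in X}\big[\ell(z;y_k)+\theta_kL\|z-z_k\|^2\big],\\
x_{k+1}&=(1-\theta_k)x_k+\theta_kz_{k+1}.
\end{aligned}$$
Let $x^\star$ minimize $\Phi$ and put $e_k=\Phi(x_k)-\Phi(x^\star)$. Convexity of the model and strong convexity of the subproblem give
$$e_{k+1}\le(1-\theta_k)e_k+\theta_k^2L\big(\|x^\star-z_k\|^2-\|x^\star-z_{k+1}\|^2\big)+r^{1+\nu}.$$
Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This yields
$$e_T\le4L/T^2+Tr^{1+\nu}=5T^{-(1+3\nu)/2}.\qquad∎$$

## B Supporting Results on Uncertainty Sets

We use the following standard facts (van den Dries 1998). A semialgebraic function is $C^3$ on a dense open semialgebraic set. In one variable it has finitely many discontinuities. Semialgebraic sets admit cylindrical decompositions into finitely many $C^1$ cells. A $C^1$ semialgebraic function has finitely many critical values.

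**Lemma 4.** *If the family of Section 6 is not piecewise affine, there are rational $y_1,y_2$ and a rational $\gamma^\circ$ in the interior of $I$ such that the functions $h_i=H(y_i,\cdot)$ are $C^3$ near $\gamma^\circ$ and $h_1''h_2'\ne h_2''h_1'$ at $\gamma^\circ$.*

*Proof.* The function $H$ is semialgebraic. It is convex and uniformly Lipschitz in $y$. It is concave and upper semicontinuous in $\gamma$, and hence continuous. Let $U$ be a dense open semialgebraic set on which it is $C^3$. We assume that no triple as in the statement exists and show that the family is piecewise affine.

**A common parametrization.** By density of rational points, $h_1''h_2'=h_2''h_1'$ whenever $(y_1,\gamma)$ and $(y_2,\gamma)$ lie in $U$. Define $\omega(\gamma)=H_{\gamma\gamma}/H_\gamma$ using any point of $U$ at radius $\gamma$ with $H_\gamma>0$. If there is none, set $\omega(\gamma)=0$. Monotonicity gives $H_{\gamma\gamma}=0$ wherever $H_\gamma=0$, so
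$$H_{\gamma\gamma}=\omega H_\gamma\quad\text{on }U.$$
The function $\omega$ is semialgebraic. Split $I$ at its discontinuities and consider one resulting open interval $J$. Choose a $C^2$ function $\tau$ on $J$ with $\tau''=\omega\tau'$ and $\tau'>0$. On $U$, the function $H(y,\cdot)$ is locally affine in $\tau$.

**Kinks occur at finitely many radii.** Take a $C^1$ cylindrical decomposition of $\mathbb R^k\times J$ compatible with $U$. Over an open cell of $\mathbb R^k$, it consists of graphs $\gamma=g(y)$ and the bands between them. The bands are open and therefore lie in $U$. On each band,
$$H(y,\gamma)=a(y)+b(y)\tau(\gamma).$$
Both $a$ and $b$ are $C^1$, since locally they are determined by $H$ at two fixed radii.

Let $L_-$ and $L_+$ be these expressions below and above a graph. Continuity and concavity in $\gamma$ imply
$$L_--L_+=j(y)\big(\tau(\gamma)-\tau(g(y))\big),\qquad j(y)\ge0.$$
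Thus $H=\min\{L_-,L_+\}$ near the graph.

Fix $y$ and $\gamma=g(y)$. Both $L_-(\cdot,\gamma)$ and $L_+(\cdot,\gamma)$ touch the convex function $H(\cdot,\gamma)$ from above at $y$. Each of their gradients equals every subgradient there, so the two gradients coincide. This gives $j(y)\nabla g(y)=0$. A kink, meaning $j(y)>0$, can therefore occur only at a critical value of $g$. There are finitely many such values over all graphs.

**Conclusion.** Split $J$ at these values. On each resulting open interval $(a,b)$, the function $H(y,\cdot)$ is affine in $\tau$ for a dense set of $y$, and by continuity for all $y$.

If all these functions are constant, so is $B_\gamma$. Otherwise $\tau$ is bounded on $(a,b)$, and continuity at the endpoints gives
$$H(\cdot,\gamma)=(1-\theta)H(\cdot,a)+\theta H(\cdot,b),\qquad\theta=\frac{\tau(\gamma)-\tau(a^+)}{\tau(b^-)-\tau(a^+)}.$$
Support functions determine compact convex sets, so $B_\gamma=(1-\theta)B_a+\theta B_b$. ∎
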